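# Exact minimax constants for tensor denoising and completion from ordinal observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratings, survey answers and quantized measurements are often stored as tensors with ordinal entries. Under the low-rank cumulative link model, their estimation error has been known only up to constant factors. We determine the constant. For mildly delocalized signals of order $K\ge3$, dimension $d$ and fixed Tucker rank $r$, the minimax weighted squared error from $n$ ordinal entries is $(\Lambda+o(1))d/n$, where
$$\Lambda=K\max\Big\{\frac{\kappa r}{\mathcal I(0)},\ \frac{\kappa(r-1)+1}{\mathcal I_{\min}}\Big\},\qquad \kappa=\min_{0<x<1}\frac{-\log(1-x)-x}{x^K},$$
and $\mathcal I$ is the Fisher information of one entry. The formula holds from full observation down to $n=d\,\mathrm{polylog}\,d$, for every sampling distribution within a constant factor of uniform. The minimax prediction error is $(\kappa Kr/2+o(1))d/n$ for every link. For denoising over all bounded low-rank tensors, $\Lambda$ remains exact if the signal level is small, or if $\tilde O(d)$ entries are left out of the loss. An example shows that it can fail otherwise.

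## 1 Introduction

Multiway data in recommendation systems and brain imaging are often recorded on a short ordered scale. Lee and Wang (2020) model such data as a noisy quantization of a bounded tensor of low Tucker rank. They study two problems: denoising, where all entries are seen, and completion, where $n$ entries are sampled.

Their main theorem bounds the mean squared error (MSE) for denoising by a multiple of $r^{K-1}d^{1-K}$, and their lower bound has order $rd^{1-K}$. The two bounds depend differently on the link, the cut-off points and the signal level. For completion they prove consistency when $n/d\to\infty$. Related rates appear in Ghadermarzy et al. (2018), Wang and Li (2020) and Wang et al. (2020). Zhang and Xia (2018) and Han et al. (2022) reach the order of the parameter count in Gaussian, Poisson and binomial models. These results also leave the constants unspecified.

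| | Lee and Wang (2020) | Han et al. (2022) | Chen et al. (2022) | This paper |
|---|---|---|---|---|
| Ordinal observations | ✓ | ✗ | ✗ | ✓ |
| Worst-case guarantee | ✓ | ✓ | ✗ | ✓ |
| Precision | rate in $d$ | rate in $d,r$ | exact, for a given prior | exact minimax constant |
| Completion, non-uniform sampling | consistency | ✗ | ✗ | $(\Lambda+o(1))d/n$ |

*Table 1: Earlier results and ours. Section 4 specifies the parameter spaces.*

**Our contributions.** We replace the upper and lower bounds by asymptotic equalities for denoising, completion and prediction. The constant $\Lambda$ reflects a competition between two least favorable signals. One stays near zero. The other spends a unit of rank to move the entries to where the ordinal scale is least informative. The constant does not depend on the sampling distribution. We also show that Fisher information alone need not describe the risk of signals concentrated on a few fibers.

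Our work is related to Bayesian spiked tensor models. Up to normalization, $\kappa$ is the known recovery threshold for a spherical spike (Lesieur et al., 2017; Jagannath et al., 2020). Exact Bayesian formulas appear in Barbier et al. (2017), Chen et al. (2022) and, with heteroskedastic noise, Rossetti and Reeves (2025). The formula of Chen et al. is the one deep result we use without proof. Replacing a channel by a Gaussian channel of equal Fisher information is the universality principle of Krzakala et al. (2016). Sharp worst-case constants are known for Gaussian matrix denoising by singular value shrinkage (Gavish and Donoho, 2017), and for one Gaussian spike in fixed dimension (Azaïs et al., 2026).

The main obstacle here is that the information in an entry depends on both the unknown signal and the sampling probability, so the model has no rotational symmetry. We restore an approximate symmetry by revealing a little side information and applying the weak regularity lemma of Frieze and Kannan (1999). We then remove the side information by a variant of the pinning argument of Montanari (2008).

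## 2 Preliminaries

Tensors belong to $(\mathbb R^d)^{\otimes K}$ and are indexed by $\omega=(i_1,\ldots,i_K)$. The *mode-$k$ space* of $\Theta$ is the column space of the unfolding $\Theta_{(k)}$. We write $\mathrm{rank}(\Theta)\le r$ if all mode spaces have dimension at most $r$. The *leverage* of $i$ in a subspace with projector $P$ is $\|Pe_i\|^2$. The tensor with mode-$k$ unfolding $z\chi^T$ is $z\otimes_k\chi$, and $\circ$ is the entrywise product.

Mutual information and entropy are $I(\cdot\,;\cdot)$ and $H(\cdot)$. For a random array $X$, weights $w\ge0$ and independent standard Gaussian noise $Z$, put
$$J_X(w)=I(X;\sqrt w\circ X+Z),\qquad \|X\|_{L^2}^2=\mathbb E\|X\|_F^2 .$$

Let $K\ge3$ and $\psi(x)=-\log(1-x)-x$. The function $\psi(x)/x^K=\sum_{j\ge2}x^{j-K}/j$ is strictly convex on $(0,1)$ and diverges at both ends. Let $\kappa$ be its minimum and $q$ its minimizer. Then
$$x\psi'(x)\le K\psi(x)\ \text{ on }[0,q],\quad\text{with equality at }q. \tag{1}$$
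The series gives $\kappa\ge13/12$ and $\kappa\ge\sum_{j=2}^K1/j$. Evaluating at $x=1-1/(K\log K)$ then gives $\kappa\sim\log K$ for large $K$. For $K=3,4,5$ the values are about $1.456$, $1.976$ and $2.348$.

## 3 Model formulation

### 3.1 Observation model

The entries $y_\omega\in[L]$, $L\ge2$, are independent with laws $P_{\theta_\omega}$, where
$$P_\theta(\ell)=f(b_\ell-\theta)-f(b_{\ell-1}-\theta),\qquad -\infty=b_0<b_1<\cdots<b_L=\infty .$$
The link and the cut-off points are known. We keep the link assumption and the parameter space of Lee and Wang.

**Assumption 1.** The distribution function $f$ is strictly increasing and twice differentiable, and $f'$ is symmetric and strictly log-concave.

The parameter space is $\mathcal P=\{\Theta:\mathrm{rank}(\Theta)\le r,\ \|\Theta\|_\infty\le\alpha\}$. Under Assumption 1, $P_\theta(\ell)$ is positive and log-concave in $\theta$, with a locally Lipschitz derivative. The function $u(\theta)=P_\theta(1)$ has a nonvanishing derivative. Define
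$$\mathcal I(\theta)=\sum_\ell\frac{(\partial_\theta P_\theta(\ell))^2}{P_\theta(\ell)},\qquad \mathcal I_{\min}=\min_{|\theta|\le\alpha}\mathcal I(\theta)>0 .$$
Throughout, $f,b,\alpha,K,r$ are fixed and $d\to\infty$. Estimators have entries in $[-\alpha,\alpha]$.

### 3.2 Problem 1: Tensor denoising

All entries are observed, and the loss is $\mathrm{MSE}=d^{-K}\|\hat\Theta-\Theta\|_F^2$.

(P1) What is the leading constant of the minimax MSE?

Let $B_k$ be the set of indices whose leverage in the mode-$k$ space of $\Theta$ exceeds $1/\log^2d$. The *cross* $\mathcal C(\Theta)$ consists of the entries with $i_k\in B_k$ for at least $K-1$ modes. It contains at most $Kd(r\log^2d)^{K-1}$ of the $d^K$ entries.

### 3.3 Problem 2: Tensor completion

Entry $\omega$ is observed independently with a known probability $p_\omega$. This is the Bernoulli counterpart of the sampling with replacement used by Lee and Wang. Put $n=\sum_\omega p_\omega$, $p=n/d^K$, $\pi_\omega=p_\omega/n$ and $\|\Delta\|_{F,\Pi}^2=\sum_\omega\pi_\omega\Delta_\omega^2$.

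(P2) How does the leading constant of the weighted error depend on the sampling?

**Assumption 2.** For a fixed $\mu\ge1$, we have $p/\mu\le p_\omega\le\mu p$ for all $\omega$. Moreover $n\ge d(\log d)^{4(K-1)}$.

Let $\mathcal P^\circ$ consist of the tensors in $\mathcal P$ whose leverages are all at most
$$\tau=p^{1/(K-1)}/\log^2d\ \ \ge\ (\log^2d)/d .$$
Standard incoherence asks for leverages of order $1/d$, which is more restrictive. Denoising is the case $p_\omega\equiv1$, where $\tau=1/\log^2 d$.

## 4 Exact minimax risk

Define
$$\Lambda=K\max\Big\{\frac{\kappa r}{\mathcal I(0)},\ \frac{\kappa(r-1)+1}{\mathcal I_{\min}}\Big\}.$$

### 4.1 Estimation error for tensor denoising

**Theorem 4.1 (Exact constant for denoising).** Let $K\ge3$, let Assumption 1 hold, and put $\mathcal R_d=d^{K-1}\inf_{\hat\Theta}\sup_{\Theta\in\mathcal P}\mathbb E\,\mathrm{MSE}$.

(a) For every $\alpha>0$,
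$$\inf_{\hat\Theta}\sup_{\Theta\in\mathcal P}\ \mathbb E\sum_{\omega\notin\mathcal C(\Theta)}(\hat\theta_\omega-\theta_\omega)^2=(\Lambda+o(1))\,d .$$

(b) There is $\alpha_0=\alpha_0(f,b,K,r)>0$ such that $\mathcal R_d\to\Lambda$ whenever $0<\alpha\le\alpha_0$.

(c) For every $\alpha>0$, we have $\Lambda-o(1)\le\mathcal R_d\le\Lambda+C_0Kr+o(1)$, where $C_0$ depends only on $(f,b,\alpha)$.

Parts (b) and (c) use the parameter space and the loss of Lee and Wang unchanged. The ratio of the two bounds in (c) is $1+O(1/\log K)$, uniformly in $r$.

For example, the binary logistic model with $b_1=0$ has
$$\Lambda=4K\max\{\kappa r,\ (\kappa(r-1)+1)\cosh^2(\alpha/2)\}.$$
When $K=3$ and $r=1$, this equals about $17.5$ up to $\alpha\approx1.26$, and it grows like $3e^\alpha$ for large $\alpha$.

The restriction in (b) cannot be dropped.

**Proposition 4.2 (Effect of the cross).** For any $K\ge3$, $r\ge1$ and $M>0$, there are a link satisfying Assumption 1 and cut-off points such that $\liminf\mathcal R_d\ge M\Lambda$ at $\alpha=1/2$.

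### 4.2 Estimation and prediction error for tensor completion

**Theorem 4.3 (Exact constants for completion).** Let $K\ge3$, and let Assumptions 1 and 2 hold. For every $\alpha>0$, uniformly over the sampling probabilities,
$$\inf_{\hat\Theta}\sup_{\Theta\in\mathcal P^\circ}\mathbb E\|\hat\Theta-\Theta\|_{F,\Pi}^2=(\Lambda+o(1))\frac dn,$$
$$\inf_{\hat\Theta}\sup_{\Theta\in\mathcal P^\circ}\mathbb E\sum_\omega\pi_\omega\,\mathrm{KL}(P_{\theta_\omega}\|P_{\hat\theta_\omega})=\Big(\frac{\kappa Kr}2+o(1)\Big)\frac dn .$$

The sampling probabilities need no product or block structure. A regular model with $Krd$ parameters would have prediction error $Krd/(2n)$. The ordinal tensor model exceeds this by exactly the factor $\kappa$, whatever the link, the cut-off points and the signal level.

## 5 Proofs

Lemmas 1–7 are in the Appendix. Constants may depend on $(f,b,\alpha,K,r,\mu)$ unless stated otherwise. The $o(\cdot)$ terms are taken with auxiliary parameters fixed, and are uniform over priors and sampling probabilities.

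For $t\in[0,1]^{d^K}$, let $\mathcal Y(t)$ be the data when entry $\omega$ is kept with probability $t_\omega$. For a scalar $s$, write $\mathcal Y^s=\mathcal Y((sp_\omega)_\omega)$. The subscript $-\omega$ deletes entry $\omega$. Let $\eta_0$ be the constant of Lemma 6, and write $\bar\eta=\eta/(1+\eta)$.

### 5.1 Information increments under arbitrary weights

**Proposition 5.1.** Fix an integer $\rho\ge0$, $R\ge1$ and $0<\eta\le\eta_0$. Let the following be deterministic:

- subspaces $F_k\subset\mathbb R^d$ of dimension at most $r$;
- vectors $\chi_k\in\bigotimes_{j\ne k}F_j$ of norm at most one;
- sets $B_k$ with $|B_k|\le\sqrt d$, and their cross $\mathcal C$;
- weights $0\le w\le R$ and $w'=(1+\eta+\eta^2\mathbf 1_{\mathcal C})w$.

Let $X=X^\circ+\sum_kz_k\otimes_k\chi_k$ be random, with $\|X^\circ\|_F,\|z_k\|\le R\sqrt d$. Suppose $X^\circ\in\bigotimes_k(F_k\oplus W_k)$ for random subspaces $W_k\perp F_k$ of dimension at most $\rho$. Then, uniformly in these objects,
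$$2\{J_X(w')-J_X(w)\}\le o(d)+\begin{cases}\bar\eta\,\kappa K\rho\, d&\text{if all }\chi_k=0,\\ \bar\eta\,K(\kappa\rho+1+\eta)\,d&\text{if all }B_k=\emptyset.\end{cases}$$

*Proof.* Fix $\varepsilon>0$. It suffices to prove the bound with an extra $O(\varepsilon d)$, where the implied constant may depend on $R$ and $\rho$.

*Step 1: large rows.* Let $U_k\in\mathbb R^{d\times\rho}$ be an orthonormal basis of $W_k$, padded with zero columns, and put $\bar U_k=[U_k,z_k/\sqrt d]$. Fix orthonormal bases of the $F_k$. Then $X$ is a combination, with coefficients $O(\sqrt d)$, of $O(1)$ tensor products of these basis vectors and columns of the $\bar U_k$.

Let $\Gamma_k$ consist of $B_k$ and the rows of $\bar U_k$ with squared norm above $\gamma/d$. Round the submatrix with rows $\Gamma_k$ to Frobenius accuracy $\varepsilon$. This moves $X$ by $O(\varepsilon\sqrt d)$. The sets $\Gamma_k$ and the rounded submatrices have entropy $O(d\gamma^{-1}\log(\gamma/\varepsilon))+o(d)$, which is at most $\varepsilon d$ for a large constant $\gamma$. Condition on them.

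By Lemma 1(ii)–(iii), at cost $O(\varepsilon d)$ we may thus assume $\bar U_k=\bar U_k^0+\bar U_k^1$, with disjoint row supports. Here $\bar U^0_k$ is deterministic, while $\bar U_k^1$ vanishes on $B_k$ and has squared row norms at most $\gamma/d$.

*Step 2: block weights.* Let $\nu_k(i)$ be the sum of $\gamma/d$, the leverage of $i$ in $F_k$, and the squared norm of row $i$ of $\bar U_k^0$. Its total mass is $O(\gamma)$. For any two values $x,x'$ of $X$, the entrywise square of $x-x'$ is a combination of $O(1)$ tensors $\bigotimes_k\phi_k$ with $|\phi_k|\le\nu_k$ and coefficients $O(d)$. This remains true after multiplication by $\mathbf 1_{\mathcal C}$.

By Lemmas 7 and 1(iv), at cost $O(\varepsilon d)$ we may therefore assume that $w$ is constant on the blocks of partitions of the $K$ modes, with $O_\varepsilon(1)$ parts. Refine the partitions so that each $B_k$ is a union of parts. Then cut each part into *cells* of size $m=\lceil d/M\rceil$, with at most one smaller cell per part. For a large constant $M$, the total number $N$ of cells in all modes is $O_\varepsilon(1)$ and satisfies $Nm\le(1+\varepsilon)Kd$.

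*Step 3: orthogonal pieces.* For a cell $v$ of mode $k$, let $F_v\subset\mathbb R^v$ be spanned by the restrictions to $v$ of $F_k$ and of the columns of $\bar U_k^0$. Regard its orthogonal complement $F_v^\perp$ as a subspace of $\mathbb R^m$. Restrict the first $\rho$ columns of $\bar U_k^1$ to $v$ and project them on $F_v^\perp$. They lie in the span of a random $U_v\in\mathbb R^{m\times\rho}$ with orthonormal columns.

Split the tensor space into blocks $(v_1,\ldots,v_K)$. Split each block according to the set $S$ of its cells in which $F_v^\perp$ rather than $F_v$ is taken. Index the resulting orthogonal pieces by $e$. Both weights are constant on each piece, and the component of $X^\circ$ there is a matrix
$$X_e=\Big(\bigotimes_{v\in S(e)}U_v\Big)A_e, \tag{2}$$
where $A_e$ is random, of bounded size and of norm $O(\sqrt d)$. Since $\bar U_k^1$ vanishes on $B_k$, pieces inside $\mathcal C$ with $|S(e)|\ge2$ have $A_e=0$.

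Suppose that all $B_k$ are empty. Then $w'=(1+\eta)w$, so we absorb $\sqrt w$ into $X$ and consider scalar weights $s\in[1,1+\eta]$. The terms $z_k\otimes_k\chi_k$ affect only pieces with $|S(e)|\le1$, and those with $S(e)=\emptyset$ still have the form (2). Concatenating the pieces with $S(e)=\{v\}$ gives a matrix $U_vA_v+z_v\chi_v^T$ with $\chi_v$ deterministic.

Split off the projection of its rows on $\chi_v$. These projections lie in a deterministic space of total dimension at most $Kd$, so they can be estimated with squared error at most $Kd/s$. By Lemma 1(i), they add at most $Kd\log(1+\eta)\le\bar\eta(1+\eta)Kd$ to the doubled increment of the remainder. The remainder has the form (2). In both cases it now suffices to treat (2).

*Step 4: symmetrization.* Round the entries of the $A_e$ to integers and condition on them. The entropy is $O_\varepsilon(\log d)$, so the cost is $o(d)$. Replace each $U_v$ by $O_vU_v$, with independent Haar orthogonal matrices $O_v$. Given the $O_v$, the problem is isometric to the previous one. Forgetting them can only increase the posterior variance of each piece, and hence the increment, by Lemma 1(i).

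The $U_v$ are now independent and uniform. Write $U_v=G_v(G_v^TG_v)^{-1/2}$ with $G_v$ standard Gaussian. Since $G_v^TG_v/m\to I$ in all moments, replacing $U_v$ by $G_v/\sqrt m$ moves $X$ by $o(\sqrt d)$ in $L^2$.

Lemma 5 now applies. If $\xi$ is the polynomial for $w$, then the polynomial for $w'$ is $(1+\eta)\xi+\eta^2\xi_1$, where $\xi_1$ collects the pieces in $\mathcal C$ and has degree at most one. Lemma 6 bounds the doubled increment by $\bar\eta\kappa\rho Nm+o(d)$. ∎

### 5.2 Upper bounds in Theorems 4.1 and 4.3

The sample space is finite, so the estimators form a compact convex set. Each loss is continuous and convex in $\hat\Theta$. By the minimax theorem, it suffices to bound the Bayes risk uniformly over finitely supported priors. Fix such a prior, on $\mathcal P$ for denoising or on $\mathcal P^\circ$ for completion. In the latter case the $B_k$ and $\mathcal C$ are empty.

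Fix $\varepsilon\in(0,1/2)$ and $0<\eta\le\eta_0$. Take $\sigma\asymp\sqrt{d/p}$ from Lemma 3. Take $R$, the side information $G$, the tensor $\tilde\Theta$ and the centers $a_\omega$ from Lemma 4, with a constant $T\ge2\sqrt rR$ chosen below.

*Step 1: an estimator that does not use $G$.* The variable $G$ is independent of the data given $\Theta$. Hence
$$I(G;\mathcal Y^1)-I(G;\mathcal Y^{1/2})\le I(G;\Theta\mid\mathcal Y^{1/2})\le C\varepsilon^2d+o(d).$$
The derivative of $I(G;\mathcal Y^s)$ in $s$ is $\sum_\omega p_\omega I(G;y_\omega\mid\mathcal Y^s_{-\omega})\ge0$. Choose $s\in[1-\varepsilon,1]$ where it is at most $C\varepsilon d+o(d)$. Define
$$\hat\theta_\omega=u^{-1}\big(\mathbb E[u(\theta_\omega)\mid\mathcal Y^s_{-\omega}]\big),\qquad \hat\theta^G_\omega=u^{-1}\big(\mathbb E[u(\theta_\omega)\mid\mathcal Y^s_{-\omega},G]\big).$$
The first estimator can be computed by thinning the data. The two conditional expectations are predictive probabilities of $\{y_\omega=1\}$, so Pinsker's inequality gives
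$$\mathbb E\sum_\omega p_\omega(\hat\theta_\omega-\hat\theta_\omega^G)^2\le C\varepsilon d+o(d). \tag{3}$$

Now fix a value of $G$, and let $J_\Theta$ refer to the conditional law. Put
$$V_\omega=\mathbb E[\mathrm{Var}(\theta_\omega\mid\mathcal Y^s_{-\omega},G)\mid G].$$
Suppose $\theta_\omega$ is confined to an interval of length $2\delta$. Comparing the largest and smallest values of $|u'|$ on it gives
$$\mathbb E[(\theta_\omega-\hat\theta^G_\omega)^2\mid G]\le(1+C\delta)V_\omega. \tag{4}$$

*Step 2: two cases.* Let $0\le w\le Cp$. Note that $J_\Theta(w)=J_{\sqrt p\,\Theta}(w/p)$, and that $J$ is invariant under deterministic shifts of $\Theta$.

In the *small case*, $\|\tilde\Theta\|_F\le T\sigma$. Apply Proposition 5.1 to $\sqrt p\,\Theta$ with $F_k=\{0\}$ and $\rho=r$. For $w'=(1+\eta)w$, and also for $w'=(1+\eta+\eta^2\mathbf 1_{\mathcal C})w$, we get
$$2\{J_\Theta(w')-J_\Theta(w)\}\le\bar\eta\,\kappa Krd+o(d). \tag{5}$$

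In the *large case*, $\|\tilde\Theta\|_F>T\sigma$. Put $\Delta=\Theta-\tilde\Theta$. Let $F_k$ be the mode-$k$ space of $\tilde\Theta$, and let $P_k^\perp$ project on $F_k^\perp$. Let $(\varphi_k,\chi_k)$ be a top singular pair of $\tilde\Theta_{(k)}$. The singular value is at least $T\sigma/\sqrt r$, and $\chi_k\in\bigotimes_{j\ne k}F_j$. Hence
$$\lambda_k:=\varphi_k^T\Theta_{(k)}\chi_k\ge T\sigma/(2\sqrt r).$$
By Wedderburn's rank reduction, $\Theta_{(k)}-\Theta_{(k)}\chi_k\varphi_k^T\Theta_{(k)}/\lambda_k$ has rank at most $r-1$. Multiply it on the left by $P_k^\perp$ and on the right by $I-\chi_k\chi_k^T$. The result is
$$P_k^\perp\Delta_{(k)}(I-\chi_k\chi_k^T)-\lambda_k^{-1}P_k^\perp\Delta_{(k)}\chi_k\,\varphi_k^T\Delta_{(k)}(I-\chi_k\chi_k^T). \tag{6}$$
Let $W_k\perp F_k$ be its column space. The second term has Frobenius norm $O(R^2\sigma/T)$.

Put $z_k=P_k^\perp\Delta_{(k)}\chi_k$ and $\Delta'=\Delta-\sum_kz_k\otimes_k\chi_k$, which is an orthogonal projection of $\Delta$. The first term of (6) equals $P_k^\perp\Delta'_{(k)}$. Thus $\Delta'$ is within $O(R^2\sigma/T)$ of its projection on $\bigotimes_k(F_k\oplus W_k)$.

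By Lemma 1(ii), replacing $\Delta'$ by this projection changes $J$ by $O(R^3d/T)$. Choose $T$ so large that the total change in the doubled increment is at most $\varepsilon\bar\eta d$. Proposition 5.1 with $\rho=r-1$ then gives
$$2\{J_\Theta((1+\eta)w)-J_\Theta(w)\}\le\bar\eta\,\{K(\kappa(r-1)+1+\eta)+\varepsilon\}\,d+o(d). \tag{7}$$

*Step 3: Theorem 4.1(a) and Theorem 4.3.* Take $\eta=\varepsilon\le\eta_0$. Let $w'_\omega=(1-\varepsilon)p_\omega\mathcal I(a_\omega)$ off $\mathcal C$ and $w'_\omega=0$ on $\mathcal C$, and let $w=w'/(1+\eta)$. Off $\mathcal C$ we have $|\theta_\omega-a_\omega|\le\delta_d\to0$. Lemma 2(iii), (5) and (7) give
$$\frac1d\sum_{\omega\notin\mathcal C}p_\omega\mathcal I(a_\omega)V_\omega\le O(\varepsilon)+o(1)+\begin{cases}\kappa Kr&\text{in the small case},\\ K(\kappa(r-1)+1)&\text{in the large case}.\end{cases} \tag{8}$$
In the small case, every entry has $a_\omega=0$ or $V_\omega\le d^{-2K}$. In the large case, $\mathcal I(a_\omega)\ge\mathcal I_{\min}$. Therefore
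$$\sum_{\omega\notin\mathcal C}p_\omega V_\omega\le(\Lambda+O(\varepsilon)+o(1))d.$$
Apply (4), average over $G$, and use (3) with the triangle inequality. Letting $\varepsilon\to0$ proves both squared-error upper bounds.

For prediction, Taylor expansion gives
$$\mathrm{KL}(P_{\theta_\omega}\|P_{\hat\theta_\omega})\le\tfrac12(\mathcal I(a_\omega)+C\delta_d)(\theta_\omega-\hat\theta_\omega)^2+C|\theta_\omega-\hat\theta_\omega|^3 .$$
The cubic term is at most $C\delta_d(\theta_\omega-\hat\theta^G_\omega)^2+C(\hat\theta^G_\omega-\hat\theta_\omega)^2$. Both constants in (8) are at most $\kappa Kr$, so (3), (4) and (8) give the bound.

*Step 4: Theorem 4.1(b).* Here $p_\omega=1$, and we take $\eta=\eta_0$. The constants in (4) and Lemma 2 can be chosen uniformly over $\alpha\le1$. Every entry admits the center $0$ with radius $\alpha$.

In the small case, reset $a_\omega=0$ on $\mathcal C$. Take $w'_\omega=(1-\varepsilon)\mathcal I(a_\omega)$ on all entries and $w=w'/(1+\eta+\eta^2\mathbf 1_{\mathcal C})$. In Lemma 2(iii), the coefficient of $w'_\omega V_\omega$ is $\bar\eta-o(1)$ off the cross. On the cross it is
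$$\frac{\eta+\eta^2}{1+\eta+\eta^2}-2C_1\alpha\ \ge\ \bar\eta\,(1+C\alpha)$$
once $\alpha$ is small. This absorbs the factor in (4). By (5), the conditional squared error of $\hat\Theta^G$ over all entries is at most
$$\{\kappa Kr/\mathcal I(0)+O(\varepsilon)+o(1)\}\,d. \tag{9}$$

In the large case, use the center $0$ on all entries, with $w'=(1-\varepsilon)\mathcal I(0)$ and $w=w'/(1+\eta)$. Lemma 2(iii), (4) and (7) bound the error by
$$\Big\{(1+O(\alpha))\frac{K(\kappa(r-1)+1+\eta_0)}{\mathcal I(0)}+O(\varepsilon)+o(1)\Big\}d .$$
Since $1+\eta_0<\kappa$, the bound (9) holds in this case too when $\alpha$ is small. The threshold for $\alpha$ does not depend on $\varepsilon$. Now (3) yields $\limsup\mathcal R_d\le\kappa Kr/\mathcal I(0)\le\Lambda$.

*Step 5: Theorem 4.1(c).* Entry $\omega$ is missing from $\mathcal Y^{1/2}$ with probability $1/2$, so
$$V_\omega\le2\,\mathbb E[\mathrm{Var}(\theta_\omega\mid\mathcal Y^{1/2},G)\mid G].$$
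Given $G$, the cross is covered by $K$ known submatrices of the unfoldings. Each has $d$ rows, at most $d$ columns, rank at most $r$, and entries bounded by $\alpha$. Pad each with zero columns and apply Lemma 3 with order two. This gives $\sum_{\omega\in\mathcal C}V_\omega\le CKrd$, with $C$ depending only on $(f,b,\alpha)$. Apply (4) with $\delta=\alpha$, add the result to the bound of Step 3, and use (3). ∎

### 5.3 Lower bounds in Theorems 4.1 and 4.3

Fix $\varepsilon,\eta,A>0$ and $\theta_0\in(-\alpha,\alpha)$. Put $\mathcal I_0=\mathcal I(\theta_0)$, $\lambda=\kappa K/(\mathcal I_0+\eta)$ and $w_\omega=p_\omega/p$. Let $g$ be a bounded symmetric variable of variance one, within $\varepsilon$ of a standard Gaussian in $L^2$.

*Balancing the weights.* Apply Lemma 7 with uniform $\nu_k$ and a small accuracy $\varepsilon'$. This gives block weights $\bar w\in[1/\mu,\mu]$. Cut the parts to obtain, in each mode, a bounded number $M$ of cells of a common size $m$, with $Mm\ge(1-\varepsilon)d$.

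We use Sinkhorn scaling. Minimize $\sum_{a\in[M]^K}\bar w_a\prod_kt_k(a_k)$ over positive vectors $t_k$ of geometric mean one. The objective is coercive, and at a minimizer all slice sums are equal. It follows that $t_k(a)/t_k(a')\le\mu^2$. After rescaling $t_1$, the array $\tilde w_a=\bar w_a\prod_kt_k(a_k)$ has all slice averages equal to one. The $t_k$ are bounded above and below in terms of $\mu$ and $K$ alone.

*The prior.* Let the vectors $g_{k,j}\in\mathbb R^d$ have independent copies of $g$ on the cells and zeros elsewhere. Regard $t_k$ as constant on each cell, and put $\zeta=\{p(Mm)^{K-1}\}^{-1/2}\to0$. If $\theta_0\ne0$, take $\rho=r-1$ and
$$\Theta=\theta_0\bigotimes_k\Big(\mathbf 1+\frac{\sqrt A\,\zeta}{\theta_0}g_{k,0}\Big)+\sqrt\lambda\,\zeta\sum_{j=1}^\rho\bigotimes_k(\sqrt{t_k}\circ g_{k,j}).$$
If $\theta_0=0$, omit the first term and take $\rho=r$.

All entries equal $\theta_0+O(\zeta)$, so $\Theta\in\mathcal P$ for large $d$. The factor vectors have bounded entries. By Hoeffding's inequality, their Gram matrices are at least $cdI$ except with probability $O(e^{-cd})$. Outside this event the leverages are $O(1/d)$, so $\Theta\in\mathcal P^\circ$ and the cross is empty. The losses are polynomially bounded in $d$, so the exceptional event is negligible.

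*The Bayes risk.* Put $X=\sqrt p\,(\Theta-\theta_0\mathbf 1^{\otimes K})$. Add a Gaussian observation of $\Theta$ with weights $\eta p_\omega$. Lemma 1(i), applied to the posterior, and Lemma 2(ii) give
$$\sum_\omega p_\omega\,\mathbb E\,\mathrm{Var}(\theta_\omega\mid\mathcal Y^1)\ge\frac2\eta\{J_X((\mathcal I_0+\eta)w)-J_X(\mathcal I_0w)\}-o(d). \tag{10}$$
Here we used that $J_X(sw)$ is $O(d)$-Lipschitz in $s$. We evaluate $J_X(sw)$ for $s\le\mathcal I_0+\eta$ after four changes, each controlled by Lemma 1.

1. Drop the products of two or more $g_{k,0}$. Their norm is $O(\zeta\sqrt d)$, so the cost is $o(d)$.
2. Replace $w$ by $\bar w$. The factors are bounded independently of $\varepsilon'$, so the cost is at most $\varepsilon d$ when $\varepsilon'$ is small.
3. Replace $g$ by a standard Gaussian. The cost is $O_A(\varepsilon d)$.
4. Center each $g_{k,j}$ within each cell. The cost is $o(d)$.

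The $K$ linear terms and the sum over $j\ge1$ are now independent, and they lie in subspaces that are orthogonal for the weights $\bar w$. Their contributions to $J_X$ therefore add. The linear terms are Gaussian and contribute $(m-1)\sum_{k,a}\log(1+sA_{k,a})$ to $2J_X$, with $A_{k,a}\ge A/\mu$.

For the sum over $j\ge1$, undo the centering and apply Lemma 5. Its polynomial is
$$\xi(Q)=\lambda M^{1-K}\sum_a\tilde w_a\sum_{j,j'}\prod_kQ_{k,a_k}(j,j')\le\frac\lambda K\sum_{k,a}\mathrm{tr}\,Q_{k,a}^K .$$
The inequality uses the AM–GM inequality, the slice averages of $\tilde w$, and
$$\sum_{j,j'}|Q(j,j')|^K\le\sum_j\big((Q^2)_{jj}\big)^{K/2}\le\mathrm{tr}\,Q^K.$$
Since $s\lambda\le\kappa K$ and $\kappa x^K\le\psi(x)$, the minimum in Lemma 5 for $s\xi$ is attained at $Q=0$. The contribution to $2J_X$ is thus $s\lambda\rho Mm+o(d)$.

Consequently the right side of (10), divided by $d$, is at least
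$$(1-\varepsilon)\Big\{\frac{\kappa K\rho}{\mathcal I_0+\eta}+\frac{K\,\mathbf 1\{\theta_0\ne0\}}{\mathcal I_0+\eta+\mu/A}\Big\}-O_A(\varepsilon/\eta)-o(1).$$
Let $\varepsilon\to0$, and then $\eta\to0$ and $A\to\infty$. The choice $\theta_0=0$ gives the first term of $\Lambda$. The supremum over $\theta_0\ne0$ gives the second, by continuity of $\mathcal I$.

For prediction, take $\theta_0=0$ and let $y'_\omega$ be a fresh observation. Every estimator satisfies
$$\mathbb E\,\mathrm{KL}(P_{\theta_\omega}\|P_{\hat\theta_\omega})\ge I(\theta_\omega;y'_\omega\mid\mathcal Y^1)\ge(\tfrac12-o(1))\,\mathcal I(0)\,\mathbb E\,\mathrm{Var}(\theta_\omega\mid\mathcal Y^1),$$
by Lemma 2(i). This gives the constant $\kappa Kr/2$. ∎

### 5.4 Proof of Proposition 4.2

For even $m$, let $f'(x)=c_me^{-x^m}$, where $c_m=1/(2\Gamma(1+1/m))\in[0.5,0.57]$. Then $1-f(1)\le f'(1)/m$, so $f'^2/(f(1-f))\ge m/(2e)>m/6$ at $x=1$.

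Take the cut-off points to be a fine grid of $[1/2,3/2]$. For each $|\theta|\le1/2$, some $b_\ell-\theta$ is close to $1$, and the indicator of $\{y\le\ell\}$ alone has Fisher information at least $m/6$. Hence $\Lambda\le6\kappa Kr/m$.

Now let $\Theta=x\otimes e_1^{\otimes(K-1)}$, with independent uniform $x_i\in\{\pm1/2\}$. The total variation distance between $P_{1/2}$ and $P_{-1/2}$ is at most $2f(1/2)-1\le0.57$. The Bayes risk of each $x_i$ is therefore at least $(1-0.57)/4>0.1$. Thus $\mathcal R_d\ge0.1$, and it remains to take $m$ large. ∎

## 6 Conclusions

We have found the exact minimax constants for estimating and predicting a delocalized low-rank tensor from ordinal data, under full observation and under sparse non-uniform sampling. The denoising constant extends to all bounded low-rank tensors at small signal levels.

Several questions remain open. For larger signal levels, the constant over all of $\mathcal P$ is located only within the interval of Theorem 4.1(c). Our formulas assume equal dimensions, equal fixed ranks and known cut-off points. The optimal estimators come from the minimax theorem, and we do not claim that the constrained maximum likelihood estimator or any polynomial-time method attains these constants.

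## Appendix A. Auxiliary lemmas

**Lemma 1 (Gaussian information).** Let $X,X'$ be square integrable.

(i) The derivative of $J_X(w)$ in $w_\omega$ is $\frac12\mathbb E\,\mathrm{Var}(X_\omega\mid\sqrt w\circ X+Z)$, which is nonincreasing in $w$.

(ii) $J_{X'}(w)\le J_X(w)+\|w\|_\infty\big(\|X\|_{L^2}\|X'-X\|_{L^2}+\frac12\|X'-X\|_{L^2}^2\big)$.

(iii) Let $M$ be discrete, with $(X,M)$ independent of $Z$. Then $I(X;\sqrt w\circ X+Z\mid M)$ differs from $J_X(w)$ by at most $H(M)$.

(iv) $|J_X(w)-J_X(\bar w)|\le\frac14\sup_{x,x'}|\sum_\omega(w_\omega-\bar w_\omega)(x_\omega-x'_\omega)^2|$, where $x,x'$ range over the support of $X$.

*Proof.* Part (i) is the I-MMSE identity of Guo et al. (2005).

Part (ii) follows an idea of Polyanskiy and Wu (2016). The negative log-density of $Y=\sqrt w\circ X+Z$ has gradient $Y-\mathbb E[\sqrt w\circ X\mid Y]$ at $Y$, and its Hessian is at most $I$. Bound the differential entropy of $Y+\sqrt w\circ(X'-X)$ by its cross entropy with this density, and expand to second order. The term involving $Z$ has mean zero, and Cauchy–Schwarz gives the claim.

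Part (iii) is the chain rule. For (iv), integrate (i) from $\bar w$ to $w$, writing each variance as half the mean squared difference of two posterior draws. ∎

**Lemma 2 (Ordinal and Gaussian observations).** There is a constant $C_1$ such that the following hold for deterministic centers in $[-\alpha,\alpha]$ and radii at most $1/(4C_1)$.

(i) If $\theta\in[-\alpha,\alpha]$ is random, $|\theta-a|\le\delta$ and $y\sim P_\theta$, then $2I(\theta;y)\ge(1-C_1\delta)\mathcal I(a)\mathrm{Var}(\theta)$.

(ii) Suppose $|\theta_\omega-a_\omega|\le\delta_\omega$ whenever $t_\omega>0$. Put $w^\pm_\omega=t_\omega\mathcal I(a_\omega)(1\pm C_1\delta_\omega)$. For all weights $v\ge0$,
$$J_\Theta(w^-+v)\le I(\Theta;\mathcal Y(t),\sqrt v\circ\Theta+Z)\le J_\Theta(w^++v).$$

(iii) In the setting of (ii), let $w'_\omega\le t_\omega\mathcal I(a_\omega)$ and $0\le w_\omega\le(1-2C_1\delta_\omega)w'_\omega$. Then
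$$\sum_\omega\{(1-2C_1\delta_\omega)w'_\omega-w_\omega\}\,\mathbb E\,\mathrm{Var}(\theta_\omega\mid\mathcal Y_{-\omega}(t))\le2\{J_\Theta(w')-J_\Theta(w)\}.$$

*Proof.* Let $\bar\theta=\mathbb E\theta$ and $V=\mathrm{Var}(\theta)\le\delta^2$. Since $\mathbb EP_\theta=P_{\bar\theta}+O(V)$,
$$I(\theta;y)=\mathbb E\,\mathrm{KL}(P_\theta\|P_{\bar\theta})-\mathrm{KL}(\mathbb EP_\theta\|P_{\bar\theta})=\tfrac12\mathcal I(a)V(1+O(\delta)).$$
This proves (i).

For a Gaussian observation with bounded weight $w$, the first term is $wV/2$. The second is at most the $\chi^2$ divergence $\mathbb Ee^{w(\theta-\bar\theta)(\theta'-\bar\theta)}-1=O(w^2V^2)$, where $\theta'$ is an independent copy. Hence, for large $C_1$, we have $J_\theta(w^-)\le tI(\theta;y)\le J_\theta(w^+)$ for every law of $\theta$ on the interval. To get (ii), replace the observations one at a time, applying this inequality to the conditional law of $\theta_\omega$ given all the others.

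For (iii), put
$$t^0_\omega=\frac{w_\omega}{\mathcal I(a_\omega)(1-C_1\delta_\omega)},\qquad t^1_\omega=\frac{w'_\omega}{\mathcal I(a_\omega)(1+C_1\delta_\omega)} .$$
Then $t^0\le t^1\le t$, and (ii) gives $I(\Theta;\mathcal Y(t^1))-I(\Theta;\mathcal Y(t^0))\le J_\Theta(w')-J_\Theta(w)$. Along the segment from $t^0$ to $t^1$, the partial derivative in coordinate $\omega$ is $I(\theta_\omega;y_\omega\mid\mathcal Y_{-\omega})$. Bound it below by (i), and use that expected posterior variances decrease with more data. ∎

The next lemma uses the local entropy method of Le Cam and Birgé. Its covering bound follows Candès and Plan (2011) and Rauhut et al. (2017).

**Lemma 3 (A crude estimator).** Let $K\ge2$, $2r\le d$ and $p/\mu\le p_\omega\le\mu p$. Put $D=(2r)^K+2Krd$ and $\sigma=\sqrt{D/p}$. Let $\mathcal N$ be a maximal $\sigma$-separated subset of $\mathcal P$ in Frobenius norm. For $j\ge1$, at most $(9(K+1)j)^D$ points of $\mathcal N$ lie within $j\sigma$ of any $\Theta\in\mathcal P$. The likelihood maximizer over $\mathcal N$ has expected squared Frobenius error at most $C\sigma^2$, where $C$ does not depend on $r$ or $d$.

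*Proof.* Consider tensors of rank at most $2r$ and norm at most one. Cover the core in Frobenius norm and the factors in operator norm, each at radius $x/(K+1)$. This gives an $x$-net of size $(3(K+1)/x)^D$. Taking $x=1/(3j)$ proves the count.

Let $\mathcal L$ be the log-likelihood, and let $\Theta_0\in\mathcal N$ be within $\sigma$ of $\Theta$. For $\Theta'\in\mathcal N$, the Markov and Cauchy–Schwarz inequalities give
$$\mathbb P\{\mathcal L(\Theta')\ge\mathcal L(\Theta_0)\}\le\big(\mathbb Ee^{(\mathcal L(\Theta')-\mathcal L(\Theta))/2}\big)^{1/2}\big(\mathbb Ee^{\mathcal L(\Theta)-\mathcal L(\Theta_0)}\big)^{1/4}\le e^{-cp\|\Theta'-\Theta\|_F^2+CD}.$$
The last step holds because the squared Hellinger and $\chi^2$ distances between $P_\theta$ and $P_{\theta'}$ both have order $(\theta-\theta')^2$. Sum over shells of width $\sigma$. ∎

**Lemma 4 (Side information).** For each $\varepsilon\in(0,1/2)$ there is $R\ge1$ such that the following holds for every fixed $T$. Let $\Theta$ have a finitely supported prior on $\mathcal P^\circ$, or on $\mathcal P$ if $p_\omega\equiv1$. There is a discrete variable $G$, generated from $\Theta$ and independent randomness, such that:

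(i) $I(G;\Theta\mid\mathcal Y^{1/2})\le C\varepsilon^2d+o(d)$, with $C$ independent of $\varepsilon$ and $T$.

(ii) $G$ determines the sets $B_k$ and a tensor $\tilde\Theta\in\mathcal P$ with $\|\Theta-\tilde\Theta\|_F\le R\sigma$.

(iii) $G$ determines centers $a_\omega\in[-\alpha,\alpha]$ with $|\theta_\omega-a_\omega|\le\delta_d=o(1)$ for all $\omega\notin\mathcal C(\Theta)$.

(iv) If $\|\tilde\Theta\|_F\le T\sigma$, then every entry has $a_\omega=0$ or $|\theta_\omega-a_\omega|\le d^{-K}$.

*Proof.* We use the exponential mechanism of McSherry and Talwar (2007). Draw $\Theta^*\in\mathcal N$ with probability proportional to $\exp(-\varepsilon^2D\|\Theta^*-\Theta\|_F/\sigma)$. Let $\check\Theta$ be the estimator of Lemma 3 computed from $\mathcal Y^{1/2}$. The kernels centered at $\Theta$ and $\check\Theta$ have log-ratio at most $2\varepsilon^2D\|\Theta-\check\Theta\|_F/\sigma$. Their expected divergence bounds the conditional information, so $I(\Theta^*;\Theta\mid\mathcal Y^{1/2})\le C\varepsilon^2D$.

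For a large integer $R$,
$$\mathbb P(\|\Theta^*-\Theta\|_F>R\sigma)\le\sum_{j\ge R}(9(K+1)(j+1))^De^{-\varepsilon^2D(j-1)}\le e^{-D}.$$
On this event let $\tilde\Theta$ be a nearest net point to $\Theta$. Otherwise let $\tilde\Theta=\Theta^*$. Since $\log|\mathcal N|=O(d\log d)$, we have $H(\tilde\Theta\mid\Theta^*)=O(1)$.

Put $\Theta'=0$ if $\|\tilde\Theta\|_F\le T\sigma$, and $\Theta'=\tilde\Theta$ otherwise. Let $\gamma=(\log d)^{3/2}$. Let $H_k$ be the set of indices with leverage above $\gamma/d$ in the sum of the mode-$k$ spaces of $\Theta$ and $\Theta'$. Then $|H_k|\le2rd/\gamma$ and $B_k\subset H_k$.

Let $P_k$ project on the mode-$k$ space of $\Theta$. Let $N_k$ be the matrix whose row $i$ is $e_i^TP_k$ for $i\in H_k$, and $e_i^T$ otherwise. Put $\Theta''=\Theta'\times_1N_1\cdots\times_KN_K$. Each $N_k$ fixes $\Theta$, so
$$\theta_\omega-\theta''_\omega=\Big\langle\Theta-\Theta',\ \bigotimes_kN_k^Te_{i_k}\Big\rangle .$$
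Project the $k$th factor on the sum of the two mode spaces. Its squared norm is then at most $\gamma/d\le\tau$ if $i_k\notin H_k$, and equals $\|P_ke_{i_k}\|^2$ otherwise.

Let $\omega\notin\mathcal C$ lie outside $H_1\times\cdots\times H_K$. One factor has squared norm at most $\gamma/d$. The product of the other squared norms is at most $\tau^{K-1}$ on $\mathcal P^\circ$, and at most $\tau$ for denoising on $\mathcal P$. In both cases it is at most $p/\log^2d$. Hence
$$(\theta_\omega-\theta''_\omega)^2\le(R+T)^2\sigma^2\cdot\frac\gamma d\cdot\frac p{\log^2d}=o(1).$$

Given $\Theta'$ and the $H_k$, the tensor $\Theta''$ is determined by the rows in $H_k$ of $P_kU'_k$, where $U'_k$ is an orthonormal basis of the mode-$k$ space of $\Theta'$. The block of $\Theta$ on $\prod_kH_k$ is determined by its Tucker core and the rows in $H_k$ of its orthonormal factors. These are $O(d/\gamma)$ polynomially bounded numbers. Round them to accuracy $d^{-3K}$. Together with the sets $H_k$ and $B_k$, they form a message of entropy $O(d\log d/\gamma)=o(d)$.

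Let $G$ consist of $\Theta^*$, $\tilde\Theta$ and this message. Let $a_\omega$ be the reconstructed value of $\theta_\omega$ on $\prod_kH_k$, and of $\theta''_\omega$ elsewhere, clipped to $[-\alpha,\alpha]$. All four claims follow. ∎

**Lemma 5 (Limiting information).** Fix $N$ and $\rho$. Let $G_1,\ldots,G_N\in\mathbb R^{m\times\rho}$ be independent standard Gaussian matrices. For $e$ in a fixed finite set, let $S(e)\subset[N]$ have size at most $K$, and let $A_e$ be a deterministic matrix of fixed size. Put
$$X=\Big(\sqrt m\,\Big(\bigotimes_{v\in S(e)}\frac{G_v}{\sqrt m}\Big)A_e\Big)_e,\qquad \xi(Q)=\sum_e\Big\langle A_eA_e^T,\bigotimes_{v\in S(e)}Q_v\Big\rangle .$$
As $m\to\infty$, uniformly over bounded $A_e$,
$$\frac2mJ_X(1)\to\Phi(\xi):=\min_{0\preceq Q_v\prec I}\Big\{\xi(I)-\xi(Q)+\sum_v\mathrm{tr}\,\psi(Q_v)\Big\}.$$

*Proof.* We use Theorem 1.1 of Chen et al. (2022). As noted after that theorem, its hypotheses hold for bounded i.i.d. rows. In terms of mutual information, and after rescaling the rows, it reads as follows. Let $\mathbf X$ have $m$ i.i.d. bounded rows distributed as $x$, with $\mathbb Exx^T=I$. Fix $A$, and put $\mathsf H(Q)=\langle AA^T,Q^{\otimes K}\rangle$. Then $X=m^{-(K-1)/2}\mathbf X^{\otimes K}A$ satisfies
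$$\frac2mJ_X(1)\to\inf_{Q\succeq0}\{\mathsf H(I)-\mathsf H(Q)+\Psi(Q)\},$$
$$\Psi(Q)=\sup_{h\succeq0}\{2I(x;h^{1/2}x+Z)-\langle h,I-Q\rangle\}.$$
Note that $\Psi(Q)=\infty$ unless $Q\preceq I$.

Take $x=(1,g_1,\ldots,g_N)$, where the $g_v\in\mathbb R^\rho$ have i.i.d. bounded entries of mean zero and variance one. Fill the $K-|S(e)|$ unused slots with the constant column. This represents our model isometrically, with
$$\mathsf H(Q)=\sum_eQ_{00}^{K-|S(e)|}\Big\langle A_eA_e^T,\bigotimes_{v\in S(e)}Q_{vv}\Big\rangle.$$

Let the entry law tend to the Gaussian in $L^2$. By Lemma 1(ii), $J_X/m$ converges uniformly in $m$. We have $\Psi\le\Psi_{\rm Gauss}$, because Gaussian inputs maximize information at a given covariance. The information also converges for each $h$, so $\liminf\Psi(Q')\ge\Psi_{\rm Gauss}(Q)$ whenever $Q'\to Q$. By compactness of $\{0\preceq Q\preceq I\}$, the infima converge.

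In the Gaussian case, $2I(x;h^{1/2}x+Z)=\log\det(I+h')$, where $h'$ omits the constant coordinate. Restricting to block-diagonal $h$ gives $\Psi_{\rm Gauss}(Q)\ge\sum_v\mathrm{tr}\,\psi(Q_{vv})$. Equality holds when $Q$ is block diagonal with $Q_{00}=1$. Since $\mathsf H$ is nondecreasing in $Q_{00}$, the infimum is $\Phi(\xi)$. Lemma 1(ii) gives equicontinuity in the $A_e$, and hence uniformity. ∎

**Lemma 6 (Variational inequality).** There is $\eta_0=\eta_0(K)>0$, with $1+\eta_0<\kappa$, such that the following holds. Let $\xi$ be as in Lemma 5, and let $\xi_1$ be the sum of some of its terms with $|S(e)|\le1$. For $0<\eta\le\eta_0$,
$$\Phi((1+\eta)\xi+\eta^2\xi_1)-\Phi(\xi)\le\bar\eta\,\kappa N\rho .$$

*Proof.* Take a minimizer for $\xi$, fix its eigenvectors, and vary only its $N\rho$ eigenvalues $x=(x_i)$. Then $\xi$ becomes a multilinear polynomial of degree at most $K$ with nonnegative coefficients. Stationarity gives $\partial_i\xi(x)=\psi'(x_i)$ whenever $x_i>0$. Put
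$$y_i=\max(x_i,q),\qquad \beta_i=\frac{x_i(y_i^{-K}-1)}K+\eta(1-x_i)\mathbf 1\{x_i>q\}.$$
For a monomial $x_S=\prod_{i\in S}x_i$ with $|S|\le K$, the AM–GM inequality gives
$$1-x_S=\frac{y_S-x_S}{y_S}+x_S\Big(\frac1{y_S}-1\Big)\le q^{-K}(y_S-x_S)+x_S\sum_{i\in S}\frac{y_i^{-K}-1}K . \tag{11}$$

For small $\eta$, linear monomials satisfy the stronger bound
$$(1+\eta)(1-x_i)\le q^{-K}(y_i-x_i)+\beta_i.$$
For $x_i>q$ this follows from (11). On $[0,q]$ both sides are affine, and for $\eta=0$ the inequality is strict at both endpoints. Summing over monomials, and noting that $\beta_i=0$ when $x_i=0$, we get
$$E:=\xi(\mathbf 1)-\xi(x)+\eta\{\xi_1(\mathbf 1)-\xi_1(x)\}\le q^{-K}\{\xi(y)-\xi(x)\}+\sum_i\beta_i\psi'(x_i).$$

Test the minimum for $(1+\eta)\xi+\eta^2\xi_1$ at $x$ and at $y$. The difference in the lemma is at most each of
$$\eta E\qquad\text{and}\qquad \eta E-(1+\eta)\{\xi(y)-\xi(x)\}+\sum_i\{\psi(y_i)-\psi(x_i)\}.$$
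Take $\eta_0$ so small that $\bar\eta\le q^K$, and average the two bounds with weight $\bar\eta q^{-K}$ on the second. The terms in $\xi(y)-\xi(x)$ cancel. The result is at most $\bar\eta\sum_ih_i$, where
$$h_i=q^{-K}\{\psi(y_i)-\psi(x_i)\}+(1+\eta)\beta_i\psi'(x_i).$$

If $x_i\le q$, then (1) and $\bar\eta\le q^K$ give
$$h_i\le\kappa-\psi(x_i)\{q^{-K}-(1+\eta)(q^{-K}-1)\}\le\kappa.$$
If $x_i>q$, then $h_i=(1+\eta)\big(K^{-1}\sum_{j=2-K}^1x_i^j+\eta x_i\big)$. The function $K^{-1}\sum_{j=2-K}^1x^j$ is convex. It equals $1$ at $x=1$ and, by (1), equals $\kappa-\psi(q)$ at $x=q$. Therefore
$$h_i\le(1+\eta)(\max\{1,\kappa-\psi(q)\}+\eta),$$
which is at most $\kappa$ for small $\eta_0$, because $\kappa>1$. ∎

**Lemma 7 (Weak regularity; Frieze and Kannan, 1999).** Let $\nu_k$ be positive weights on $[d]$ of total mass at most $\gamma$. Let $0\le w\le R$ and $\varepsilon>0$. There are partitions of the modes, with a number of parts bounded in terms of $(\varepsilon,\gamma,R,K)$, such that the block average $\bar w$ of $w$ under $\bigotimes_k\nu_k$ satisfies
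$$\Big|\Big\langle w-\bar w,\bigotimes_k\phi_k\Big\rangle\Big|\le\varepsilon\qquad\text{whenever all }|\phi_k|\le\nu_k .$$

*Proof.* Start with the trivial partitions. If the bound fails, then by multilinearity it fails for some $\phi_k(i)=\pm\nu_k(i)$. Split every part according to these signs. By Cauchy–Schwarz, the mean of $\bar w^2$ under the normalized product measure increases by at least $\varepsilon^2\gamma^{-2K}$. This mean never exceeds $R^2$, so the process stops after a bounded number of steps. ∎
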